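# A short proof of the characterization of minimizers of p-regularized subproblems for p > 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-regularized subproblem (p-RS) minimizes a quadratic function plus $(\sigma/p)\|x\|^p$ over $\mathbb R^n$, where $\sigma>0$ and $p>2$. Hsia, Sheu and Yuan proved that its local non-global minimizers correspond exactly to the roots, in a specified interval, at which a secular function has positive derivative, and that there is at most one such minimizer. We give a short, self-contained proof that uses only first derivatives of the objective. Near a candidate point, we write down a curve of minimizers over parallel hyperplanes. Along this curve the derivative of the objective has the sign of the secular function, which yields both necessity and sufficiency. The inequality behind this reduction also gives the characterization of the global minimizers.

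**Keywords:** nonlinear optimization; p-regularized subproblem; secular function; local non-global minimizer; partial minimization

**AMS Subject Classification:** 90C26; 90C46

## 1. Introduction

A Newton model with an indefinite Hessian is unbounded below, so it must be modified before it can supply a step. Restricting the model to a ball gives the trust region subproblem (TRS). Penalizing the length of the step gives

$$
(p\text{-RS})\qquad \min_{x\in\mathbb R^n}\Big\{g(x)=\frac12x^THx+c^Tx+\frac{\sigma}{p}\|x\|^p\Big\}.
$$

Throughout, $H$ is symmetric, $c\in\mathbb R^n$, $\sigma>0$, $p>2$, and the norm is Euclidean. The eigenvalues of $H$ are $\alpha_1\le\dots\le\alpha_n$, with the convention $\alpha_2=+\infty$ if $n=1$.

Martínez [5] showed that (TRS) has at most one local non-global minimizer, and Wang and Xia [9] later proved that his sufficient condition for such a point is also necessary. For (p-RS), global optimality was studied in [2,3,6], and the local non-global minimizer for $p=4$ in [10]. Hsia, Sheu and Yuan [4] settled every $p>2$ with the four theorems below, all of which we reprove. The first two concern global minimizers.

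**Theorem 1.1** *Global minimality of $x^*$ for (p-RS) is equivalent to*

$$
(H+\sigma\|x^*\|^{p-2}I)x^*=-c,\qquad H+\sigma\|x^*\|^{p-2}I\succeq0 .
$$

*Any two global minimizers have the same norm.*

**Theorem 1.2** *Let $H=\mathrm{Diag}(\alpha_1,\dots,\alpha_n)$, and let $\alpha_1$ have multiplicity $k$. Either the global minimizer is unique, or the global minimizers form the sphere, in a $k$-dimensional affine subspace, given by*

$$
y_i=\frac{-c_i}{\alpha_i-\alpha_1}\quad(i>k),\qquad 
\sum_{i\le k}y_i^2=\Big(\frac{-\alpha_1}{\sigma}\Big)^{2/(p-2)}-\sum_{i>k}\frac{c_i^2}{(\alpha_i-\alpha_1)^2}. \tag{1}
$$

The radius is printed in [4] with $\alpha_1/\sigma$. The sign in (1) agrees with equation (16) of that paper. The main theorem, and the one that takes the most work in [4], is the next one.

**Theorem 1.3** *Define*

$$
h(t)=\|(H+\sigma tI)^{-1}c\|^2-t^{2/(p-2)},\qquad 
t\in J=\Big(\max\Big\{-\frac{\alpha_2}{\sigma},0\Big\},\,-\frac{\alpha_1}{\sigma}\Big),
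$$

*where $J$ may be empty. The local non-global minimizers of (p-RS) are exactly the points $-(H+\sigma t^*I)^{-1}c$ with $t^*\in J$, $h(t^*)=0$ and $h'(t^*)>0$.*

**Theorem 1.4** *The number of local non-global minimizers of (p-RS) is zero or one.*

The proof of Theorem 1.3 in [4] analyses $\nabla^2g$ in four stages. Principal submatrices and a fourth derivative along a circle place $t^*$ in $J$. The determinant of a rank-one update gives $h'(t^*)\ge0$. A third derivative along a null vector excludes $h'(t^*)=0$. Finally, Weyl's inequality and the determinant give sufficiency.

Later work also starts from second-order optimality conditions. Song, Xia and Liu [7] treat a larger class containing (p-RS). In the preprint version, they locate the multiplier by citing results on (TRS) and then compute the determinant of a reduced Hessian. Ai, Zhang and Yuan [1] use reduced Hessians for the generalized trust region subproblem.

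Our proof needs no second-order optimality condition, determinant, eigenvalue inequality or result on (TRS). An exact comparison of function values replaces the first stage. For the other three, we construct an explicit curve $z(t)$ such that $z(t)$ minimizes $g$ over a hyperplane and

$$
\frac{d}{dt}\,g(z(t))=(\text{a positive factor})\cdot h(t).
$$

The degenerate case $h'(t^*)=0$ is then excluded by the same tangent-line inequality that proves Theorem 1.4. The remarks in Sections 2 and 3 identify the ingredients taken from earlier work.

**Notation.** An orthogonal change of variables preserves the norm, so we assume $H=\mathrm{Diag}(\alpha_1,\dots,\alpha_n)$ from now on. We put $q=2/(p-2)>0$ and write $e_1$ for the first coordinate vector. The function $g$ is continuously differentiable, with

$$
\nabla g(x)=(H+\sigma\|x\|^{p-2}I)x+c .
$$

## 2. Characterization of the global minimizers

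We begin with an inequality that holds at every point, critical or not.

**Lemma 2.1** *Let $x,y\in\mathbb R^n$ and $t=\|x\|^{p-2}$. Then*

$$
g(y)-g(x)\ \ge\ \nabla g(x)^T(y-x)+\frac12\sum_{i=1}^n(\alpha_i+\sigma t)(y_i-x_i)^2, \tag{2}
$$

*with equality if and only if $\|y\|=\|x\|$.*

*Proof.* Write

$$
g(y)=\Big[\frac12y^T(H+\sigma tI)y+c^Ty\Big]+\rho(\|y\|),\qquad \rho(r)=\frac{\sigma}{p}r^p-\frac{\sigma t}{2}r^2 .
$$

The bracket is a quadratic whose gradient at $x$ is $\nabla g(x)$, so its increment from $x$ to $y$ is the right side of (2). Since $\rho'(r)=\sigma r(r^{p-2}-t)$, the unique minimizer of $\rho$ on $[0,\infty)$ is $r=\|x\|$. ∎

The next lemma serves both the global and the local theory.

**Lemma 2.2** *Let $x$ be a local minimizer of $g$ and $t=\|x\|^{p-2}$. If $\alpha_1+\sigma t<0$, then $x_1\ne0$ and $\alpha_2+\sigma t>0$.*

*Proof.* We have $\nabla g(x)=0$. If $x_1=0$, this gives $c_1=0$, and hence

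$$
\frac{d}{d\varepsilon}\,g(x+\varepsilon e_1)=\big(\alpha_1+\sigma\|x+\varepsilon e_1\|^{p-2}\big)\varepsilon<0
$$

for all small $\varepsilon>0$. This contradicts local minimality, so $x_1\neq0$.

Suppose that $\alpha_2+\sigma t\le0$, so that $n\ge2$. Rotate $(x_1,x_2)$ about the origin through any sufficiently small nonzero angle, keeping the other coordinates fixed. The resulting point $y$ has $\|y\|=\|x\|$. It also has $y_1\ne x_1$, because a circle meets a line in at most two points. The equality case of (2) gives

$$
g(y)-g(x)=\tfrac12(\alpha_1+\sigma t)(y_1-x_1)^2+\tfrac12(\alpha_2+\sigma t)(y_2-x_2)^2<0,
$$

which again contradicts local minimality. ∎

*Proof of Theorems 1.1 and 1.2.* Put $t=\|x^*\|^{p-2}$. If $\nabla g(x^*)=0$ and $\alpha_1+\sigma t\ge0$, then $x^*$ is a global minimizer by (2).

Conversely, let $x^*$ be a global minimizer, so that $\nabla g(x^*)=0$. If $\alpha_1+\sigma t<0$, then $x_1^*\ne0$ by Lemma 2.2. By the equality case of (2), reversing the sign of $x_1^*$ changes $g$ by $2(\alpha_1+\sigma t)(x_1^*)^2<0$, which is impossible. Hence $H+\sigma tI\succeq0$.

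A global minimizer $x^*$ exists because $g$ is continuous and coercive. By Lemma 2.1, $g(y)=g(x^*)$ holds exactly when

$$
\|y\|=\|x^*\|\qquad\text{and}\qquad y_i=x_i^*\ \text{ whenever }\ \alpha_i+\sigma t>0 .
$$

In particular, all global minimizers have the same norm. If $\alpha_1+\sigma t>0$, these conditions force $y=x^*$. Otherwise $t=-\alpha_1/\sigma$, so $\|x^*\|^2=(-\alpha_1/\sigma)^q$ and $x_i^*=-c_i/(\alpha_i-\alpha_1)$ for $i>k$. The conditions then become (1). ∎

*Remark 1* The splitting in Lemma 2.1 is the one used at a critical point in [4, Theorem 2.2]. Comparing points of equal norm is a classical device for (TRS) [8] and for $p=3$ [2]. The circle in Lemma 2.2 is that of [4, Lemma 3.1], where $g$ is differentiated four times along it. An exact comparison along a feasible curve, similar to ours, appears in [1, Lemma 2.12].

## 3. Characterization of the local non-global minimizer

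A number $t$ lies in $J$ exactly when

$$
t>0,\qquad \alpha_1+\sigma t<0,\qquad \alpha_i+\sigma t>0\quad(i\ge2). \tag{3}
$$

For $t\in J$, define $x(t)$ by $x_i(t)=-c_i/(\alpha_i+\sigma t)$, so that $h(t)=\|x(t)\|^2-t^q$. We first reduce local minimality to a question in one variable.

**Lemma 3.1** *Let $c_1\ne0$, and let $t^*\in J$ be a root of $h$. There is a smooth function $G$ on an open interval $U$, with $t^*\in U\subset J$, such that:*

*(a) $G'(t)$ and $h(t)$ have the same sign for every $t\in U$;*

*(b) $x(t^*)$ is a local minimizer of $g$ if and only if $t^*$ is a local minimizer of $G$.*

*Proof.* Reversing the first coordinate axis if necessary, assume $c_1>0$. Then $x_1(t)>0$ on $J$. We adjust the first coordinate of $x(t)$ to make the squared norm equal to $t^q$:

$$
z(t)=\big(s(t),x_2(t),\dots,x_n(t)\big)^T,\qquad 
s(t)=\sqrt{t^q-\sum_{i\ge2}\frac{c_i^2}{(\alpha_i+\sigma t)^2}} .
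$$

The radicand equals $x_1(t)^2-h(t)$, so it is positive on an open interval $U\subset J$ around $t^*$. Its derivative is positive by (3). Thus $s>0$ and $s'>0$ on $U$, and $z(t^*)=x(t^*)$. Put $G(t)=g(z(t))$.

Since $\|z(t)\|^{p-2}=t$ and $c=-(H+\sigma tI)x(t)$, we have

$$
\nabla g(z(t))=(H+\sigma tI)\big(z(t)-x(t)\big)=(\alpha_1+\sigma t)\big(s(t)-x_1(t)\big)e_1 . \tag{4}
$$

The chain rule and $x_1(t)^2-s(t)^2=h(t)$ now give

$$
G'(t)=\frac{|\alpha_1+\sigma t|\;s'(t)}{x_1(t)+s(t)}\;h(t), \tag{5}
$$

which proves (a).

If $x(t^*)=z(t^*)$ is a local minimizer of $g$, then $t^*$ is a local minimizer of $G$ because $z$ is continuous.

Conversely, let $t^*$ be a local minimizer of $G$. Since $s'>0$, the function $s$ has a continuous inverse on the open interval $s(U)$. For $y$ sufficiently near $z(t^*)$, the number $t=s^{-1}(y_1)$ is therefore defined and satisfies $G(t)\ge G(t^*)$. Apply (2) at the point $z(t)$. The first coordinate of $y-z(t)$ is zero, so the linear term vanishes by (4), and the quadratic term is non-negative by (3). Hence

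$$
g(y)\ \ge\ g(z(t))=G(t)\ \ge\ G(t^*)=g(x(t^*)), \tag{6}
$$

which proves (b). ∎

It remains to determine the sign of $h$ beside a root.

**Lemma 3.2** *Let $c_1\ne0$, and let $t^*\in J$ be a root of $h$. Then*

$$
h(t)>(t/t^*)^q\,h'(t^*)\,(t-t^*)\qquad\text{for all } t\in J\setminus\{t^*\}. \tag{7}
$$

*Proof.* Consider

$$
F(t)=t^{-q}h(t)=\sum_{i=1}^n c_i^2\exp\big(-q\log t-2\log|\alpha_i+\sigma t|\big)-1 .
$$

By (3), each $|\alpha_i+\sigma t|$ is positive and affine on $J$, so each exponent is strictly convex. Since $\exp$ is strictly increasing and convex, and $c_1\ne0$, the function $F$ is strictly convex. It therefore lies strictly above its tangent at $t^*$ at every other point of $J$. As $F(t^*)=0$ and $F'(t^*)=(t^*)^{-q}h'(t^*)$, this is (7). ∎

*Proof of Theorem 1.3.* Let $\underline x$ be a local non-global minimizer and put $t^*=\|\underline x\|^{p-2}$. Then $\nabla g(\underline x)=0$, so $\alpha_1+\sigma t^*<0$ by Theorem 1.1. Lemma 2.2 gives $\underline x_1\ne0$ and $\alpha_2+\sigma t^*>0$. Consequently

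$$
t^*\in J,\qquad \underline x=x(t^*),\qquad h(t^*)=0,\qquad c_1\ne0 .
$$

If $h'(t^*)\le0$, then $h>0$ to the left of $t^*$ by (7). By Lemma 3.1(a), $G(t)<G(t^*)$ for all $t<t^*$ in $U$, which contradicts Lemma 3.1(b). Hence $h'(t^*)>0$.

Conversely, let $t^*\in J$ satisfy $h(t^*)=0$ and $h'(t^*)>0$. By (3), every term of $h(t)=\sum_i x_i(t)^2-t^q$ other than $x_1(t)^2$ is non-increasing on $J$, so $c_1\ne0$. At $t^*$ the function $h$, and with it $G'$, changes sign from negative to positive. Thus $t^*$ is a local minimizer of $G$, and $x(t^*)$ is a local minimizer of $g$ by Lemma 3.1(b). Since $\|x(t^*)\|^{p-2}=t^*$ and $\alpha_1+\sigma t^*<0$, Theorem 1.1 shows that it is not global. ∎

*Proof of Theorem 1.4.* Every local non-global minimizer has the form $x(t^*)$ with $h(t^*)=0$ and $h'(t^*)>0$, and its existence implies $c_1\neq0$. By (7), $h>0$ to the right of $t^*$ in $J$. So $t^*$ is the largest root of $h$ in $J$, which determines it uniquely. ∎

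*Remark 2* Lemma 3.2 is a variant of the logarithmic convexity found in [4, Theorem 3.3]. There it is proved by differentiating twice and applying the Cauchy–Schwarz inequality, and it is used only for uniqueness. Eliminating variables by partial minimization is also a standard idea, as in the Lyapunov–Schmidt reduction. The step we have not seen in earlier work is the explicit curve $z(t)$ together with identity (5).

*Remark 3* The proof in [4] also shows that $\nabla^2g(\underline x)\succ0$ at the local non-global minimizer. This is not needed above, but it is easily recovered. By (5), $G''(t^*)>0$. Keeping the quadratic term of (2) in (6) then gives, for some $\delta>0$ and all $y$ near $\underline x$,

$$
g(y)-g(\underline x)\ge\delta\big(\|y-z(t)\|^2+(t-t^*)^2\big),\qquad t=s^{-1}(y_1).
$$

Since $z$ is Lipschitz near $t^*$, the right side is at least a fixed positive multiple of $\|y-\underline x\|^2$. As $g$ is smooth near $\underline x\ne0$, its Hessian at $\underline x$ is positive definite.

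## 4. Conclusions

For every $p>2$ and $\sigma>0$, the description in [4] of the global and local minimizers of (p-RS) follows from the comparison inequality (2), the derivative formula (5) and the tangent-line inequality (7). Formula (5) also explains the role of the secular function: near a candidate point it is, up to a positive factor, the derivative of the objective after the other $n-1$ variables have been minimized out. The applications to linearly constrained problems in [4, Section 4] are separate results and are not revisited here.
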